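# On the Largest Eigenvalues of Power-Law Partial Correlation Network Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Barigozzi, Brownlees, and Lugosi on the concentration matrix of the power-law partial correlation network model. The network is a Chung-Lu graph on $n$ vertices with power-law parameter $\beta\in(2,3)$ and maximum weight $n^\alpha$, $0<\alpha<1/2$. The theorem states that, with high probability, the largest eigenvalues equal an affine function of the largest weights, up to a polynomially small relative error. The proof rests on the observation that a vertex has few neighbors of larger weight than its own. It uses only the inequality $2|xy|\le tx^2+y^2/t$, the scalar Chernoff bound, and the min-max principle. For every fixed $\epsilon\in(0,1)$ it covers the $n^{1-\epsilon}$ largest eigenvalues, whereas the 2017 statement covers fewer than $n^{\alpha}$.

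**Keywords:** Partial Correlation Networks, Chung-Lu Graphs, Laplacian Eigenvalues

**JEL:** C39, C55

## 1 Introduction

A sparse system of random variables can be close to collinear if a few of its components are linked to many others. Barigozzi, Brownlees, and Lugosi (2017), henceforth BBL, make this precise in a Gaussian model whose inverse covariance matrix is an affine function of the Laplacian of a power-law random graph. Their main theorem shows that the largest eigenvalues of this matrix are determined, to first order, by the largest expected degrees.

Their proof splits the graph, at a suitably tuned cutoff, into a bipartite network and a remainder. It applies the upper bound of Anderson and Morley (1985) to both parts and the lower bound of Brouwer and Haemers (2008) to the first. Five tail estimates control the quantities in these bounds, and Weyl's inequality joins the pieces.

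The aim of this paper is to prove the theorem without the decomposition and without either spectral bound. We count, for each vertex, its neighbors of larger weight. One integral shows that this count has expectation $O(w^{3-\beta})$ at a vertex of weight $w$. One quadratic inequality then places the Laplacian between two nearly equal deterministic diagonal matrices, which bounds every eigenvalue from both sides at once. Under the assumptions of BBL, namely $\beta\in(2,3)$ and maximum weight $n^\alpha$ with $\alpha\in(0,1/2)$, this gives their conclusion for all indices $i\le n^{1-\epsilon}$, a range that contains theirs.

The deterministic part of the argument has clear precedents. Hayes (2006) bounds the spectral radius of a graph by means of an orientation with small indegrees; see also Dvořák and Mohar (2010). Golénia (2014) and Bonnefont, Golénia, and Keller (2015) compare the Laplacian with the degree matrix as quadratic forms and deduce eigenvalue asymptotics for infinite trees and sparse graphs. Our inequality (6) is a variant of Golénia's Hardy inequality, with edge weights given by an orientation. Our contribution is to notice that, in the present model, ordering the vertices by weight makes this device sufficient for the whole theorem.

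The paper also belongs to the literature on the spectra of power-law graphs. Mihail and Papadimitriou (2002) and Chung, Lu, and Vu (2003) treat the adjacency matrix. Elsässer (2006) studies the power law for Laplacian eigenvalues of Chung-Lu graphs, so we do not claim that phenomenon as new. One could also approach the theorem through a known estimate of the norm of the adjacency matrix, or through matrix concentration inequalities (Oliveira, 2009; Tropp, 2012). Those routes leave the main estimate to the cited result. Applied directly, they also give the same additive error for every eigenvalue, of order at least $n^{\alpha/2}$, which is uninformative for smaller weights. We use no result on random matrices or graph spectra.[^1]

Section 2 sets up the model, states the theorem, and proves it. Section 3 concludes. The Appendix records the two textbook facts that we use.

[^1]: Our comparisons refer to the January 2017 version of BBL, whose journal version is Barigozzi, Brownlees, and Lugosi (2018). We have not been able to consult the full text of the latter or of Elsässer (2006).

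## 2 Framework

### 2.1 Partial Correlation Network Model

Let $\mathcal N$ be a simple undirected graph on $\{1,\dots,n\}$ with adjacency matrix $\boldsymbol A=(A_{i,j})$, degrees $D_i=\sum_j A_{i,j}$, and Laplacian $\boldsymbol L=\operatorname{diag}(D_1,\dots,D_n)-\boldsymbol A$. We write $\lambda_1^{\boldsymbol M}\ge\dots\ge\lambda_n^{\boldsymbol M}$ for the eigenvalues of a symmetric matrix $\boldsymbol M$. Both definitions below are due to BBL.

**Definition 1.** (PARTIAL CORRELATION NETWORK MODEL) *Given $\mathcal N$, $\sigma^2>0$, and $\phi\ge0$, the model is the centered Gaussian distribution with concentration (inverse covariance) matrix*

$$\boldsymbol K=\frac{1}{\sigma^2}(\boldsymbol I+\phi\boldsymbol L).$$

Since $\lambda_i^{\boldsymbol K}=(1+\phi\lambda_i^{\boldsymbol L})/\sigma^2$, it is enough to study the Laplacian.

### 2.2 Power-Law Networks and the Main Result

The network is drawn from the random graph model of Chung and Lu (2006).

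**Definition 2.** (POWER-LAW PARTIAL CORRELATION NETWORK) *Fix $\beta>2$, $\overline w>0$, and $\alpha\in(0,1/2)$. Put $c=\overline w(\beta-2)/(\beta-1)$ and $i_0=c^{\beta-1}n^{1-\alpha(\beta-1)}$, and define*

$$s_i=\frac{i+i_0-1}{n},\qquad w_i=c\,s_i^{-1/(\beta-1)},\qquad W=\sum_{i=1}^n w_i .$$

*The power-law partial correlation network is the model of Definition 1 in which each pair $i\neq j$ is joined independently with probability $w_iw_j/W$.*

The weights decrease, starting from $w_1=n^\alpha$. From now on $\beta\in(2,3)$, so that $0<\alpha(\beta-1)<1$. For large $n$ we then have $1\le i_0\le n$, hence $s_i\le2$ and $w_i\ge c/2$, and therefore

$$W\ge cn/2\ge w_1^2 . \tag{1}$$

**Theorem 1.** *Consider the power-law partial correlation network with $\beta\in(2,3)$ and $\alpha\in(0,1/2)$. For every $\epsilon\in(0,1)$ there are constants $C,\delta>0$ such that, with probability at least $1-n\exp(-Cn^\delta)$, simultaneously for all $i\le n^{1-\epsilon}$,*

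$$\lambda_i^{\boldsymbol K}=\frac1{\sigma^2}\left[\phi w_i\left(1+O(n^{-\delta})\right)+1\right].$$

*The constants, including the one implied by $O(\cdot)$, depend only on $\alpha,\beta,\overline w$, and $\epsilon$.*

Two comments relate this statement to that of BBL. First, their Theorem 1 is the same assertion for $i\le n^{\min(\alpha,\,1-\alpha(\beta-1))-\epsilon}$, with any $\epsilon>0$. These indices are smaller than $n^{1/2}$, so their theorem is contained in the case $\epsilon=1/2$ of ours. Their condition $\alpha<1/(\beta-1)$ holds automatically.

Second, in their range $w_i=n^\alpha(1+O(n^{-\epsilon}))$, so the eigenvalues concerned are all asymptotically equal. The wider range includes the indices at which the weights decay. Indeed, for $n^{1-\alpha(\beta-1)+\epsilon}\le i\le n^{1-\epsilon}$ we have $s_i=(i/n)(1+O(n^{-\epsilon}))$. For fixed $\phi>0$ and a possibly smaller $\delta$, Theorem 1 therefore gives, in this range,

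$$\lambda_i^{\boldsymbol K}=\frac{\phi c}{\sigma^2}\left(\frac ni\right)^{1/(\beta-1)}\left(1+O(n^{-\delta})\right).$$

The idea of the proof is to divide the contribution of each edge to $\boldsymbol x'\boldsymbol A\boldsymbol x$ unevenly between its endpoints. The endpoint of larger weight is charged a small factor $t$, and the other is charged $1/t$. A vertex pays the large charge only for its neighbors of larger weight, and there are few of them.

### 2.3 Proof of Theorem 1

We may assume that $n$ is large, since finitely many values of $n$ can be absorbed in the implied constant. Let

$$B_i=\sum_{j<i}A_{i,j}$$

be the number of neighbors of $i$ of larger weight. Set

$$h=n^{\min(\alpha,\;\epsilon/(\beta-1))},\qquad t=h^{-(\beta-2)/2},\qquad v_i=w_i+h .$$

Then $t\le 1$, and since $v_i\ge h$,

$$t^2v_i\ \ge\ v_i^{3-\beta}\ \ge\ h^{3-\beta}\ \ge\ 1. \tag{2}$$

*Counting neighbors.* By (1), $\mathbb ED_i=w_i-w_i^2/W$ lies in $[w_i-1,w_i]$. Since $i_0\ge1$ and the integrand below is decreasing,

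$$\frac1n\sum_{j<i}w_j\le\int_0^{s_i}c\,s^{-1/(\beta-1)}\,ds=\overline w\left(\frac{c}{w_i}\right)^{\beta-2}. \tag{3}$$

With $M=1+2\overline w c^{\beta-3}$, it follows from (1), (3), and (2) that

$$\mathbb EB_i=\frac{w_i}{W}\sum_{j<i}w_j\le Mw_i^{3-\beta}\le Mt^2v_i . \tag{4}$$

Apply the Chernoff bound (Proposition 1) to $D_i$ with $(\mu,u)=(v_i,t)$ and to $B_i$ with $(\mu,u)=(Mt^2v_i,1)$. In both cases $u^2\mu\ge h^{3-\beta}$ by (2). Since also $tv_i\ge1$, the union bound shows that, with probability at least $1-4n\exp(-h^{3-\beta}/4)$, for all $i$,

$$|D_i-w_i|\le2tv_i,\qquad D_i\le2v_i,\qquad B_i\le2Mt^2v_i . \tag{5}$$

*Comparing quadratic forms.* For every $\boldsymbol x\in\mathbb R^n$, the inequality $2|x_ix_j|\le tx_j^2+x_i^2/t$ gives

$$|\boldsymbol x'\boldsymbol A\boldsymbol x|\le\sum_{i}\sum_{j<i}A_{i,j}\left(tx_j^2+\frac{x_i^2}{t}\right)\le\sum_i\left(tD_i+\frac{B_i}{t}\right)x_i^2 . \tag{6}$$

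Hence, on the event (5) and with $\eta=(4+2M)t$,

$$\Big|\boldsymbol x'\boldsymbol L\boldsymbol x-\sum_iw_ix_i^2\Big|\le\sum_i\left(|D_i-w_i|+tD_i+\frac{B_i}{t}\right)x_i^2\le\eta\sum_i(w_i+h)x_i^2 .$$

Thus $\boldsymbol L$ lies, as a quadratic form, between the two diagonal matrices with entries $w_i\pm\eta(w_i+h)$. For large $n$ we have $\eta<1$, so both sequences of entries decrease in $i$. The min-max principle (Proposition 2) yields

$$|\lambda_i^{\boldsymbol L}-w_i|\le\eta\,(w_i+h),\qquad i=1,\dots,n .$$

Finally, if $i\le n^{1-\epsilon}$, then $s_i\le n^{-\epsilon}+c^{\beta-1}n^{-\alpha(\beta-1)}=O(h^{-(\beta-1)})$. This means that $h=O(w_i)$, and so $\lambda_i^{\boldsymbol L}=w_i(1+O(t))$. Define $\delta>0$ by $n^\delta=\min(1/t,\,h^{3-\beta})$. Then $t\le n^{-\delta}$, and (5) fails with probability at most $4n\exp(-n^\delta/4)\le n\exp(-n^\delta/5)$. Substituting in $\lambda_i^{\boldsymbol K}=(1+\phi\lambda_i^{\boldsymbol L})/\sigma^2$ proves the theorem with $C=1/5$. □

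## 3 Conclusions

For $\beta\in(2,3)$ and $\alpha\in(0,1/2)$, the eigenvalue theorem for power-law partial correlation networks follows from two counts at each vertex: its degree, and the number of its neighbors of larger weight. Once these are controlled, a single inequality between quadratic forms locates the $n^{1-\epsilon}$ largest eigenvalues of the concentration matrix. The first bound in (5) also shows that, in this range, $w_i$ may be replaced in Theorem 1 by the observed degree $D_i$.

## A Auxiliary Results

**Proposition 1.** *(A standard form of the bound of Chernoff, 1952.) If $S$ is a sum of independent Bernoulli random variables, $\mathbb ES\le\mu$, and $0<u\le1$, then*

$$\mathbb P\{|S-\mathbb ES|>u\mu\}\le2e^{-u^2\mu/4}.$$

*Proof.* For $|z|\le1$, independence gives $\mathbb Ee^{z(S-\mathbb ES)}\le\exp\big((e^z-1-z)\,\mathbb ES\big)\le e^{z^2\mu}$. Apply Markov's inequality with $z=\pm u/2$. □

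**Proposition 2.** *(See Horn and Johnson, 2013, Chapter 4.) If $\boldsymbol P$ and $\boldsymbol Q$ are symmetric $n\times n$ matrices with $\boldsymbol x'\boldsymbol P\boldsymbol x\le\boldsymbol x'\boldsymbol Q\boldsymbol x$ for all $\boldsymbol x$, then $\lambda_i^{\boldsymbol P}\le\lambda_i^{\boldsymbol Q}$ for all $i$.*

*Proof.* This is immediate from the min-max formula $\lambda_i^{\boldsymbol P}=\max_{\dim V=i}\ \min_{\boldsymbol x\in V,\ \|\boldsymbol x\|=1}\boldsymbol x'\boldsymbol P\boldsymbol x$. □
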